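# A Short Proof of Parameter Convergence in Memory-Based MRAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu Roy, Bhasin and Kar proposed a model reference adaptive controller for a linear plant whose state and input matrices are both unknown. They showed that the tracking and controller parameter errors are bounded while data are collected and converge exponentially afterwards. The result assumes the matching condition, an input matrix of full column rank, and rank conditions on two memory stacks. This note gives a shorter, self-contained proof with the same convergence rate. The stored data are evaluated at the current gains, as the original argument also requires. The proof consists of two identities, one Lyapunov derivative, and the fact that the rest of the loop is linear once the gains are known. It needs no case analysis, no ultimate bound and no stability analysis of the identifier. The ideal gains need not lie in the projection set. If the usual projection inequality holds as well, the errors are bounded at all times by a multiple of their initial value.

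*Index Terms:* MRAC, concurrent learning, finite-time identification, parameter convergence.

## I. Introduction

Model reference adaptive control (MRAC) tunes the gains of a controller online so that an uncertain plant follows a prescribed model. The classical laws drive the tracking error to zero [1], but convergence of the gains depends on persistent excitation [2]. Concurrent learning [3], [4] replaces this requirement by a rank condition on recorded data. In its original form it uses the input matrix and recorded state derivatives.

Basu Roy, Bhasin and Kar [5] removed both requirements by combining concurrent learning with a finite-time identifier based on that of Adetola and Guay [6]. Their main result is [5, Theorem 2]. Most of its proof concerns the period before the plant is identified. A Lyapunov derivative is estimated in terms of the identification error, and three cases are distinguished by the sign of a time-varying coefficient. These are treated by a linear existence theorem and by ultimate boundedness estimates. Two further periods are then analysed in turn.

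Other schemes that avoid persistent excitation include integral concurrent learning [7], combined MRAC [8], regressor extension and mixing [9], and recent data-driven and fixed-time designs [10], [11]. These works study different update laws, and we know of no other proof for the law of [5].

This note proves [5, Theorem 2] without any Lyapunov estimate before identification. Given the gains, the plant and the identifier form a cascade of linear equations, so only the gains have to be bounded. The projection bounds them before identification, and one Lyapunov derivative bounds them afterwards. The same derivative gives the exponential rate.

The saving comes from removing steps, and the ingredients that remain are known. The Lyapunov function is the classical one [1], also used in [5]. The damping supplied by recorded data is due to [3], [4]. The use of linearity to exclude finite escape of the plant state is Case 1 in [5], where it is noted that this argument does not depend on the sign. Remark 2 gives a detailed comparison. Theorem 2 adds an explicit transient bound under one further hypothesis and is not needed for the main result.

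## II. Classical MRAC

The plant and the reference model are

$$\dot x=Ax+Bu,\qquad \dot x_m=A_mx_m+B_mr, \tag{1}$$

with $x,x_m\in\mathbb R^n$ and $u,r\in\mathbb R^d$. The matrices $A$ and $B$ are unknown, $B$ has full column rank, $A_m$ is Hurwitz, and $r$ is bounded and piecewise continuous. The control is

$$u=K_x^Tx+K_r^Tr=z(x,r)\phi, \tag{2}$$

where

$$z(x,r)\triangleq[\,I_d\otimes x^T,\ I_d\otimes r^T\,],\qquad \phi\triangleq\begin{bmatrix}\mathrm{vec}(K_x)\\ \mathrm{vec}(K_r)\end{bmatrix}.$$

**Assumption 1.** Some constant gains $K_x^*$, $K_r^*$ satisfy $A+BK_x^{*T}=A_m$ and $BK_r^{*T}=B_m$.

Let $\phi^*$ be the corresponding parameter vector, and put $\tilde\phi\triangleq\phi-\phi^*$ and $e\triangleq x-x_m$. Assumption 1 says that, for all $x$, $r$ and $\phi$,

$$Ax+Bz(x,r)\phi-A_mx-B_mr=Bz(x,r)\tilde\phi. \tag{3}$$

Along the trajectory, (3) gives

$$\dot e=A_me+Bz\tilde\phi. \tag{4}$$

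Fix symmetric positive definite matrices $Q$ and $\Gamma_\phi$, and let $P>0$ solve $A_m^TP+PA_m=-Q$. Define

$$\xi\triangleq\begin{bmatrix}e\\ \tilde\phi\end{bmatrix},\qquad \Lambda\triangleq\begin{bmatrix}P&0\\0&\Gamma_\phi^{-1}\end{bmatrix},\qquad V\triangleq\tfrac12\xi^T\Lambda\xi .$$

For any update law, (4) yields

$$\dot V=-\tfrac12e^TQe+\tilde\phi^T\big(z^TB^TPe+\Gamma_\phi^{-1}\dot\phi\big). \tag{5}$$

The classical law $\dot\phi=-\Gamma_\phi z^TB^TPe$ cancels the last term, but it requires $B$.

## III. Memory-Based Data-Driven MRAC

This section states the controller of [5] and proves its convergence. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. Lemmas 1 and 2 hold wherever the solution exists, and Theorem 1 shows that it exists for all $t\ge t_0$. Norms are Euclidean or induced by the Euclidean norm.

### A. Finite-Time Identification of the Plant

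Write $Ax+Bu=Y(x,u)\theta$, where

$$Y(x,u)\triangleq[\,I_n\otimes x^T,\ I_n\otimes u^T\,],\qquad \theta\triangleq\begin{bmatrix}\mathrm{vec}(A^T)\\ \mathrm{vec}(B^T)\end{bmatrix}.$$

With $\tilde x\triangleq x-\hat x$ and gains $k_m,k_\theta>0$, the identifier is

$$\begin{aligned}
\dot{\hat x}&=Y\hat\theta+k_m\tilde x+m\dot{\hat\theta}, &\qquad \dot{\hat\theta}&=k_\theta m^T(\tilde x-\gamma),\\
\dot m&=Y-k_mm, & \dot\gamma&=-k_m\gamma,
\end{aligned} \tag{6}$$

with $m(t_0)=0$ and $\gamma(t_0)=\tilde x(t_0)$. Its output is $g\triangleq m\hat\theta+\tilde x-\gamma$.

A first memory stack records $m$ and $g$ at finitely many instants, the last of which is $t_c$. Stacking these samples vertically gives a matrix $M$ and a vector $G$.

**Assumption 2.** $M$ has full column rank $n(n+d)$.

The finite-time estimate is

$$\hat\theta_{FT}(t)\triangleq\begin{cases}\hat\theta(t),& t<t_c,\\ (M^TM)^{-1}M^TG,& t\ge t_c.\end{cases} \tag{7}$$

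Let $\hat B$ be the estimate of $B$ contained in $\hat\theta_{FT}$.

**Lemma 1.** *The identifier satisfies $g=m\theta$. Under Assumption 2, $\hat\theta_{FT}=\theta$ for $t\ge t_c$.*

*Proof.* Differentiating $g$ along (6) gives $\dot g=\dot x-k_mg$. Since $\dot x=Y\theta$, the signal $m\theta$ satisfies the same linear equation. Both vanish at $t_0$, so they coincide. Hence $G=M\theta$, and (7) returns $\theta$. ∎

Thus $g$ is the filtered state derivative, a standard device that also appears in [9]–[11].

### B. Convergence of the Tracking and Parameter Errors

A second stack records pairs $(x_j,r_j)$, $j=1,\dots,q$, the last at time $t_s$. Put

$$z_j\triangleq z(x_j,r_j),\qquad Z\triangleq[z_1^T,\dots,z_q^T]^T,\qquad t_m\triangleq\max(t_c,t_s).$$

The rule that selects the sampling instants plays no role for either stack.

**Assumption 3.** $Z$ has full column rank $d(n+d)$.

With $k_\phi>0$, the gains are updated by

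$$\dot\phi=\begin{cases}
\mathrm{proj}\big(-\Gamma_\phi z^T\hat B^TPe\big), & t_0\le t\le t_c,\\[2pt]
-\Gamma_\phi z^T\hat B^TPe, & t_c<t<t_m,\\[2pt]
-\Gamma_\phi\big(z^T\hat B^TPe+k_\phi\sum_{j=1}^q z_j^T\epsilon_{K_j}\big), & t\ge t_m.
\end{cases} \tag{8}$$

Here $\mathrm{proj}$ is a projection operator that keeps $\phi$ in a compact convex set $\Pi$ containing $\phi(t_0)$. We take it to be locally Lipschitz, as in [12, Appendix E]. Any locally bounded projection for which the closed loop has local solutions would serve equally well.

With $\hat B^+\triangleq(\hat B^T\hat B)^{-1}\hat B^T$, the residuals are $\epsilon_{K_j}\triangleq\epsilon_{K_{x_j}}+\epsilon_{K_{r_j}}$, where

$$\begin{aligned}
\epsilon_{K_{x_j}}&\triangleq\hat B^+\big(Y_j\hat\theta_{FT}-A_mx_j-B_mr_j-\hat B\epsilon_{K_{r_j}}\big),\\
\epsilon_{K_{r_j}}&\triangleq K_r^Tr_j-\hat B^+B_mr_j,
\end{aligned} \tag{9}$$

and $Y_j\triangleq Y(x_j,z_j\phi(t))$. Remark 1 explains this definition of $Y_j$.

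**Lemma 2.** *Under Assumptions 1 and 2, $\epsilon_{K_j}=z_j\tilde\phi$ for $t\ge t_m$.*

*Proof.* By Lemma 1, $\hat\theta_{FT}=\theta$ and $\hat B=B$. Since $B^+B=I$, the term $\epsilon_{K_{r_j}}$ cancels from the sum. Then (3), applied at the stored point, gives

$$\epsilon_{K_j}=B^+\big(Ax_j+Bz_j\phi-A_mx_j-B_mr_j\big)=z_j\tilde\phi. \qquad ∎$$

The next statement is [5, Theorem 2], with the rate obtained there:

$$\beta\triangleq\frac{\min\{\lambda_{\min}(Q),\ 2k_\phi\lambda_{\min}(Z^TZ)\}}{\lambda_{\max}(\Lambda)} .$$

**Theorem 1.** *Under Assumptions 1–3, the solution of the closed loop (1), (2), (6)–(9) exists for all $t\ge t_0$, and $\xi$ is bounded on $[t_0,t_m]$. Moreover $\beta>0$, and for all $t\ge s\ge t_m$, whatever the size of $\xi(s)$,*

$$\|\xi(t)\|\le\sqrt{\frac{\lambda_{\max}(\Lambda)}{\lambda_{\min}(\Lambda)}}\ \exp\!\Big(-\frac\beta2(t-s)\Big)\,\|\xi(s)\|. \tag{10}$$

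*Proof.* Assumption 3 gives $\beta>0$. Let $[t_0,T)$ be the maximal interval of existence, and let $\sigma(t)$ equal $1$ for $t\ge t_m$ and $0$ otherwise. For $t_c<t<T$, substituting (8) into (5) and using Lemmas 1 and 2 gives

$$\dot V=-\tfrac12e^TQe-\sigma k_\phi\|Z\tilde\phi\|^2\le-\sigma\beta V. \tag{11}$$

Hence $\phi$ is bounded on $[t_0,T)$: it lies in $\Pi$ up to $t_c$, and $V$ does not increase after $t_c$.

Suppose $T<\infty$, and regard $\phi$ as a given signal. The remaining states, taken in the order $x_m,\gamma,x,m,\hat\theta,\hat x$, satisfy linear equations whose coefficients and inputs are bounded whenever the earlier states are. For $x$ the equation is $\dot x=(A+BK_x^T)x+BK_r^Tr$. For $\hat\theta$ it is, by Lemma 1,

$$\dot{\hat\theta}=k_\theta m^Tm(\theta-\hat\theta). \tag{12}$$

The other four are displayed in (1) and (6). By Gronwall's inequality all states are bounded on $[t_0,T)$. The solution therefore extends beyond $T$, a contradiction.

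Thus $T=\infty$, and the continuous function $\xi$ is bounded on $[t_0,t_m]$. Integrating (11) from $s$ to $t$ gives (10). ∎

**Remark 1.** In [5] the input inside $Y_j$ is not specified. With a general input $u_j$, the computation in Lemma 2 gives $\epsilon_{K_j}=u_j-z_j\phi^*$. The identity $\epsilon_{K_j}=z_j\tilde\phi(t)$, on which the original proof relies [5, (49)], therefore holds exactly when $u_j=z_j\phi(t)$. This is the choice made in (9), and it uses only the stored pair and the current gains. Using the input applied at the sampling instant would make the residual constant in time. Note also that [5, Theorem 2] names only Assumption 3. Assumption 1 is a standing hypothesis there, and Assumption 2 is needed to define (7).

**Remark 2.** The following parts of the argument in [5] have no counterpart above.

- The Lyapunov function for the identifier and the monotonicity of the identification error.
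- The estimate of $\dot V$ before $t_c$, together with the projection inequality on which it rests.
- The three cases, and the ultimate bounds derived in two of them.
- The separate evaluation of the two residuals in (9).

The two periods after $t_c$ are also handled together, by (11). Since the projection serves only to keep $\phi$ bounded until $t_c$, Theorem 1 holds even if $\phi^*\notin\Pi$. Controllability of $(A,B)$, assumed in [5], is not used either.

### C. An Explicit Transient Bound

The proof in [5] also gives an explicit bound before $t_c$, on intervals where a certain coefficient is positive. That bound is not part of the theorem. An explicit bound that needs no sign condition can be obtained from the projection inequality

$$\tilde\phi^T\Gamma_\phi^{-1}\big(\mathrm{proj}(y)-y\big)\le0\qquad\text{for all }\phi\in\Pi\text{ and all }y. \tag{13}$$

The standard operator satisfies (13) when $\phi^*$ lies in the convex set for which it is designed [12, Appendix E]. Put

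$$\rho\triangleq\max_{\phi\in\Pi}\|\phi-\phi^*\|,\qquad \nu\triangleq\sup_{t\ge t_0}\left\|\begin{bmatrix}x_m(t)\\ r(t)\end{bmatrix}\right\|,\qquad c\triangleq\frac{2(\rho+\nu)\,\|P\|\,\|\theta-\hat\theta(t_0)\|}{\lambda_{\min}(\Lambda)} .$$

These constants are finite because $\Pi$ is compact, $A_m$ is Hurwitz and $r$ is bounded.

**Theorem 2.** *Under Assumptions 1–3 and (13), for all $t\ge t_0$,*

$$V(t)\le V(t_0)\exp\big(c\,(t_c-t_0)-\beta\max\{t-t_m,0\}\big). \tag{14}$$

*Proof.* Let $t<t_c$. By (12), $\|\theta-\hat\theta\|$ does not increase, so $\|B-\hat B\|\le\|\theta-\hat\theta(t_0)\|$. Since $x=e+x_m$,

$$\|z\tilde\phi\|\le(\|e\|+\nu)\|\tilde\phi\|\le\rho\|e\|+\nu\|\tilde\phi\|\le(\rho+\nu)\|\xi\|.$$

Hence (5) and (13) give $\dot V\le e^TP(B-\hat B)z\tilde\phi\le cV$. Integrating this up to $\min(t,t_c)$, and (11) after $t_c$, gives (14). ∎

**Remark 3.** The estimate in [5] replaces $\|\tilde\phi\|$ by a constant, which produces an additive term. Keeping the factor $\|\tilde\phi\|$ is what makes (14) proportional to $V(t_0)$. On the other hand, (14) grows with $t_c-t_0$, so the bound of [5] can be smaller where it applies.

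## IV. Numerical Example

The example in [5] has

$$A_m=\begin{bmatrix}0&1\\-8&-10\end{bmatrix},\qquad Q=5I_2,\qquad \Gamma_\phi=I_3,\qquad k_\phi=40 .$$

The Lyapunov equation gives

$$P=\begin{bmatrix}43/8&5/16\\5/16&9/32\end{bmatrix},$$

so $\lambda_{\max}(\Lambda)\approx5.394$ and $\lambda_{\min}(\Lambda)\approx0.262$. If Assumptions 1 and 2 hold and the recorded data satisfy $\lambda_{\min}(Z^TZ)\ge1/16$, then $\beta\approx0.927$. In that case (10) gives

$$\|\xi(t)\|\le4.54\,\exp\big(-0.46\,(t-t_m)\big)\,\|\xi(t_m)\|,\qquad t\ge t_m .$$

Simulations of this example are reported in [5].

## V. Conclusion

Under the matching condition and the two rank conditions, the convergence theorem of [5] follows from two identities and one Lyapunov derivative. The period before identification needs no stability analysis, because the gains are bounded there and the rest of the loop is linear. As in [5], the rank conditions are hypotheses on the recorded data, and the convergence rate depends on those data.
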